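# Fast Rates for Sum-of-Squares Certificates Begin at Bandwidth $\Theta(d\sqrt{\kappa})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Fourier sum-of-squares relaxation of Woodworth, Bach and Rudi, which certifies lower bounds on a periodic function of $d$ variables, and we determine the bandwidth at which its fast rates begin. For a function with a unique minimizer and condition number $\kappa$, bandwidth $Cd\sqrt\kappa$ makes the error at most twice the Fourier tail that the model cannot represent. For $d\ge3$ and $\kappa\ge C$, this fails at bandwidth $cd\sqrt\kappa$, even for trigonometric polynomials of degree four. The constants are absolute. The upper bound rests on a rounding procedure that matches three moments with no loss in the dimension.

## 1 Introduction

A convergence guarantee should say how quickly the error eventually decreases, and how long we must wait before it does. In non-convex optimization, the wait often decides the cost. We study it for the problem
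$$c_*=\min_{x\in\mathbb T^d}f(x),\qquad \mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d .$$

Building on Rudi et al. (2020), Woodworth et al. (2022) compute a certified lower bound $\bar c_t$ on $c_*$. They fit a sum of squares of bandwidth $t$ and subtract the $\ell_1$ norm of the Fourier coefficients of the residual. Their Corollary 9 gives $c_*-\bar c_t\le C_ft^{-m}$ when $f$ has $m+d/2+2$ derivatives and finitely many minimizers, all with positive definite Hessian. The constant $C_f$ comes from a decomposition of $f-c_*$ into squares and is not explicit. The model has $\Theta(t/d)^d$ features for $t\geq d$, so even a factor $\log d$ in the required bandwidth changes its size by a factor $(\log d)^d$.

Later work gives partial answers. Bach and Rudi (2023) prove exponential rates under a Hessian condition, with explicit constants that depend on the dimension. For polynomials without such a condition, the worst-case rate in fixed dimension is $t^{-4}$ (Zhao and Gan, 2026; Blomenhofer et al., 2026). To our knowledge, no earlier result locates the start of the fast regime optimally in both the dimension and the conditioning.

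**Our Contribution.** Let $\kappa$ be the ratio between the fourth-order smoothness of $f$ per variable and its quadratic growth around its minimizer (Definition 1). We show that $t\ge Cd\sqrt\kappa$ implies
$$0\le c_*-\bar c_t\le 2\sum_{|k|>2t}|\hat f_k| .$$
The right-hand side contains no factor depending on $d$ or $\kappa$, and the constant $2$ is optimal. We then construct examples showing that the order $d\sqrt\kappa$ cannot be lowered. Below this bandwidth, the worst-case error has the same order as for functions with no growth condition at all (see Corollary 13).

## 2 The Relaxation and Its Dual

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $|k|=\sum_j|k_j|$, $\|x\|$ for the Euclidean norm, $\|x\|_4^4=\sum_jx_j^4$, and $e_k(x)=e^{ik\cdot x}$.

Let $f=\sum_k\hat f_ke_k$ be real, with $\|f\|_F=\sum_k|\hat f_k|<\infty$. For an integer $t\ge1$, let $\mathcal G_t$ be the cone of sums of functions $|u|^2$ with $u\in\operatorname{span}\{e_k:|k|\le t\}$. Up to the choice of period, the relaxation of Woodworth et al. (2022) is
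$$\bar c_t=\bar c_t(f)=\sup_{a\in\mathbb R,\ g\in\mathcal G_t}\ a-\|f-a-g\|_F .$$
It is non-decreasing in $t$ and at most $c_*$. Elements of $\mathcal G_t$ have no frequencies with $|k|>2t$, so the penalty always includes
$$\operatorname{Tail}_t(f)=\sum_{|k|>2t}|\hat f_k| .$$

**Definition 1 (Condition number).** *Let*
$$B(f)=\max_{1\le j\le d}\sum_k|k_j|\,|k|^3|\hat f_k|,\qquad \Delta_y(x)=\sum_j|e^{ix_j}-e^{iy_j}|^2 .$$
*The function $f$ has condition number at most $\kappa$ if there are $x_*$ and $\mu>0$ with $f\ge c_*+\mu\Delta_{x_*}$ and $B(f)\le\kappa\mu$.*

The quantity $B(f)$ does not grow with $d$ when $f$ is a sum of uniformly smooth local terms and each variable appears in boundedly many of them. If $B(f)<\infty$ and $f$ has a unique minimizer with positive definite Hessian, then its condition number is finite, by compactness. We always have $\kappa\ge2$, because $2\mu\le\partial_j^2f(x_*)\le B(f)$.

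**The dual problem.** Call a real linear functional $\ell$ *feasible* if $\ell(1)=1$, $|\ell(u)|\le\|u\|_F$, and $\ell\ge0$ on $\mathcal G_t$. We extend $\ell$ to complex functions and put $\ell_k=\ell(e_k)$. Then $|\ell_k|\le1$.

**Lemma 2.** *There is a feasible $\ell$ with $\ell(f)=\bar c_t(f)$.*

*Proof.* The map $u\mapsto\bar c_t(u)$ is finite, superadditive and positively homogeneous. By the Hahn–Banach theorem, some linear $\ell\ge\bar c_t$ agrees with it at $f$. Feasibility follows from $\bar c_t(u)\ge-\|u\|_F$, from $\bar c_t(\pm1)=\pm1$, and from $\bar c_t\ge0$ on $\mathcal G_t$. ∎

For the upper bound, we will replace $\ell$ by a probability measure at a cost of order $B(f)(d/t)^2\,\ell(\Delta_{x_*})$. Quadratic growth pays for this cost when $t\ge Cd\sqrt\kappa$.

## 3 Rounding Without Loss in the Dimension

We first solve a local version of the rounding problem, on $\mathbb R^d$.

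**Definition 3.** *A real signed measure $L$ on $\mathbb R^d$ is $\tau$-positive if $L(1)=1$, $\int(1+\|x\|^4)\,d|L|<\infty$, and the kernel $(\omega,\omega')\mapsto L(e_{\omega-\omega'})$ is positive semidefinite on $\{\omega\in\mathbb R^d:|\omega|<\tau\}$.*

The *spectrum* of a function is the support of its distributional Fourier transform. Let $\mathcal S_\beta$ be the set of finite sums of functions $|u|^2$, where $u$ is continuous, is $O(1+\|x\|^2)$, and has spectrum in $\{|\omega|\le\beta\}$. A product of elements of $\mathcal S_\beta$ and $\mathcal S_{\beta'}$ lies in $\mathcal S_{\beta+\beta'}$ if it is $O(1+\|x\|^4)$. The following rules are proved in Appendix A.

**Lemma 4.** *Let $L$ be $\tau$-positive and $0\le\beta<\tau$.*

*(a) Translates and convolutions of $\tau$-positive measures are $\tau$-positive.*

*(b) $L\ge0$ on $\mathcal S_\beta$.*

*(c) Let $K\in\mathcal S_\beta$ be bounded. If $L(K)>0$, then $KL/L(K)$ is $(\tau-\beta)$-positive. Otherwise, all moments of $KL$ up to order four vanish.*

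*(d) Let $F\ge0$ be even and continuous on $\mathbb R$, with $F(s)=O(1+s^4)$ and spectrum in $[-2\gamma,2\gamma]$. For any set $G$ of at most $b$ coordinates, $F(\|x_G\|)\in\mathcal S_{\gamma\sqrt b}$.*

By (b), the Cauchy–Schwarz inequality holds under $L$ for quadratic polynomials. Let $L^\circ$ be the translate of $L$ with mean zero. For every $y\in\mathbb R^d$,
$$L^\circ\|x\|^2\le L\|x-y\|^2,\qquad L^\circ\|x\|^4\le16L\|x-y\|^4,\qquad L^\circ\|x\|_4^4\le16L\|x-y\|_4^4. \tag{1}$$
The first inequality is the variance identity. For the second, take $y=0$ and let $a$ be the mean. Then $8\|x\|^4+8\|a\|^4-\|x-a\|^4$ is a sum of squares, and $\|a\|^4\le L\|x\|^4$. The third is the same argument in each coordinate.

The main result of this section is the following.

**Theorem 5.** *If $L$ is $\tau$-positive, there is a random vector $X$ with the same moments as $L$ up to order three and*
$$\mathbb E\|X\|_4^4\le C\Big(L\|x\|_4^4+(d/\tau)^2\,L\|x\|^2\Big).$$

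**Measurements.** A *measurement of bandwidth $\beta$* is a countable family $K_y\in\mathcal S_\beta$ with $\sum_yK_y=1$. When it is applied to $L$, the outcome $y$ has probability $p_y=L(K_y)$ and *posterior* $K_yL/p_y$. By Lemma 4(c), the moments of $L$ up to order four are the averages of those of the posteriors. An outcome may carry an estimate of $x$, which we also denote by $y$. Different outcomes may carry the same estimate.

We use two kernels. With $\operatorname{sinc}s=\sin s/s$, let $J=\operatorname{sinc}^6/\int\operatorname{sinc}^6$. Its spectrum lies in $[-6,6]$, so Poisson summation gives constants $a_p$, with $a_0=1$, such that
$$\sum_{y\in h\mathbb Z}J\Big(\frac{s-y}{h}\Big)(s-y)^p=a_ph^p,\qquad p=0,2,4. \tag{2}$$
Thus we can measure one coordinate *at precision $h$* using bandwidth $3/h$.

Next, let $\chi(s)$ be the multiple of $\int_{|s|}^\infty v^3\operatorname{sinc}^{10}v\,dv$ with $\chi(0)=1$. It is even, decreases on $[0,\infty)$, has spectrum in $[-10,10]$, and satisfies
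$$0\le\chi(s)\le Cs^{-6},\qquad 0\le1-\chi(s)\le C\min\{s^2,s^4\}. \tag{3}$$

Testing whether a block of $b$ coordinates is small costs a factor $\sqrt b$ in bandwidth, whereas measuring each of them costs a factor $b$. This lets us estimate vectors of small norm more accurately.

**Lemma 6.** *Let $\lambda\ge1$ and $N>0$. There is a measurement of bandwidth $d/\lambda$ such that every random $\tau$-positive measure $M$ with $\tau>d/\lambda$ and $\mathbb E\,M\|x\|^4\le N^2$ satisfies*
$$\mathbb E\sum_yM\big(K_y\|x-y\|_4^4\big)\le C\lambda^4\min\{N^{6/5}d^{-1/5},\,d\}.$$

*Proof.* Put $h=13\lambda$. If $N\ge d$, measure every coordinate at precision $h$ and use (2). If $N\le d^{-4}$, output $y=0$. The error is then at most $N^2\le N^{6/5}d^{-1/5}$.

Otherwise, let $b=\lceil(d/N)^{1/5}\rceil\le d$ and $\rho=h/\sqrt b$. Partition the coordinates into at most $2d/b$ blocks $G$ of size at most $b$, and put $\chi_G=\chi(\|x_G\|/\rho)$. First select a set $S$ of blocks with the measurement
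$$K_S=\prod_{G\in S}(1-\chi_G)\prod_{G\notin S}\chi_G .$$
By Lemma 4(d), its bandwidth is at most $(2d/b)\cdot5\sqrt b/\rho=10d/h$. If the selected blocks contain $d_S$ coordinates, measure each of these at precision $hd_S/d$, and estimate the others by $0$. This adds at most $3d/h$, so the total bandwidth is at most $d/\lambda$. By (2),
$$\sum_yK_y\|x-y\|_4^4=\sum_G\chi_G\|x_G\|_4^4+a_4h^4\sum_SK_S\,\frac{d_S^5}{d^4}.$$

By Lemma 4(b) and (d), the inequalities (3) can be used under $M$. For the first sum,
$$M(\chi_G\|x_G\|_4^4)\le M(\chi_G\|x_G\|^4)\le C\rho^2M\|x_G\|^2 .$$
For the second sum, $M(K_S)\ge0$ and $d_S^5/d^4\le b^2(\#S)^2/d$. Moreover,
$$\sum_SM(K_S)(\#S)^2=M\Big(\sum_G(1-\chi_G)+\sum_{G\ne G'}(1-\chi_G)(1-\chi_{G'})\Big)\le C\rho^{-4}M\|x\|^4 .$$
Here we used the quartic bound in (3) for single blocks and the quadratic bound for pairs. Such bounds can be multiplied because $F'H'-FH=(F'-F)H'+F(H'-H)$.

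Since $\mathbb E\,M\|x\|^2\le N$, the expected error is at most $C(h^2N/b+b^4N^2/d)$. The choice of $b$ gives the claim. ∎

**Doubling.** Let $\mathcal C(L)$ be the infimum of $\mathbb E\|X\|_4^4$ over random vectors that match $L$ up to order three. A Gaussian matches each posterior except for its third central moment. To recover what is left, we add two independent residuals and measure again. Addition doubles the third moment and measurement keeps it small, so the unmatched part decays geometrically.

We will use that, for centered $L$, the $q$-fold convolution satisfies
$$L^{*q}\|x\|^4\le q\,L\|x\|^4+3q(q-1)(L\|x\|^2)^2 . \tag{4}$$
This follows by expanding the fourth power.

**Lemma 7.** *If $L$ is $d$-positive, then*
$$\mathcal C(L)\le C\Big(L\|x\|_4^4+\sqrt{L\|x\|^4}\Big)\qquad\text{and}\qquad\mathcal C(L)\le C\big(L\|x\|^4+L\|x\|^2\big).$$

*Proof.* We have $\mathcal C(L)\le8\mathcal C(L^\circ)+8L\|x\|_4^4$, so by (1) we may assume that $L$ is centered. If $L\|x\|^2=0$, take $X=0$. Otherwise put
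$$N=\sqrt{L\|x\|^4},\qquad n_*=\log_2(d/N),\qquad\lambda_n=10\min\{n,\,1+|n-n_*|\}^2\quad(n\ge1).$$
Then $\sum_n\lambda_n^{-1}\le\pi^2/20<1/2$.

We construct random centered measures $L_0=L,L_1,\dots$, each taking countably many values. Step $n$ is as follows.

1. Let $M_n$ be the convolution of two independent copies of $L_{n-1}$.
2. Apply to $M_n$ the measurement of Lemma 6 with parameters $\lambda_n$ and $7\cdot2^nN$.
3. Draw $Z_n$ from the Gaussian with the mean and covariance of the posterior, and let $L_n$ be the centered posterior.

The total bandwidth used is below $d/2$, so all these measures are $(d/2)$-positive.

By induction, a random translate of $M_n$ has, in expectation, the moments of $L^{*2^n}$ up to order four. Indeed, passing to the posterior preserves expected moments, centering is a translation, and the two copies are independent. The expectations converge absolutely, since each moment is bounded by one plus the moment of $\|x\|^4$. Hence (1) and (4) give $\mathbb E\,M_n\|x\|^4\le48\cdot4^nN^2$, and the hypothesis of Lemma 6 holds. With (1), it follows that $u_n=\mathbb E\,L_n\|x\|_4^4$ satisfies
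$$u_n\le C\lambda_n^4d,\qquad 2^{-n}u_n\le C\lambda_n^4\,N\,2^{-|n-n_*|/5}\qquad(n\ge1). \tag{5}$$

Let $\Sigma_n$ and $T_n$ be the expected second and third moment tensors of $L_n$. These tensors add under convolution of centered measures, and a Gaussian has zero third central moment. Therefore
$$\mathbb EZ_n=0,\qquad\Sigma_n\preceq\mathbb EZ_nZ_n^\top=2\Sigma_{n-1}\preceq2^n\Sigma_0,\qquad\mathbb EZ_n^{\otimes3}=2T_{n-1}-T_n .$$
A real Gaussian $Z$ of any mean has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so
$$\mathbb E\|Z_n\|_4^4\le3\,\mathbb E\,M_n\|x\|_4^4\le24u_{n-1}.$$
The entries of $T_n$ are at most $u_n^{3/4}$ in absolute value. Thus $2^{-n}T_n\to0$ by (5), and telescoping gives
$$T_0=\sum_{n\ge1}2^{-n}\,\mathbb EZ_n^{\otimes3}.$$

Now consider the positive measure
$$\Pi=\sum_{n\ge1}2^{-n}\lambda_n^{-3}\operatorname{law}(\lambda_nZ_n).$$
It has mass $p\le10^{-3}$, first moment zero, third moment $T_0$, and second moment $\Sigma'\preceq\sum_n\lambda_n^{-1}\Sigma_0\preceq\Sigma_0$. Since $\lambda_1=10$ and $\lambda_n\le10(1+|n-n_*|)^2$, (5) gives
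$$\Pi\|x\|_4^4\le24\sum_{n\ge1}\lambda_n2^{-n}u_{n-1}\le C(u_0+N).$$
The probability measure $\Pi+(1-p)\,\mathcal N\big(0,(\Sigma_0-\Sigma')/(1-p)\big)$ matches $L$ up to order three. Its Gaussian part contributes at most $Cu_0$ to the moment of $\|x\|_4^4$. This proves the first bound.

For the second bound, let $s=L\|x\|^2$ and $q=\lceil1/s\rceil$. If $X$ matches $L^{*q}$, then the vector equal to $X$ with probability $1/q$, and to $0$ otherwise, matches $L$. The first bound and (4) give
$$\mathcal C(L)\le\frac Cq\big(1+L^{*q}\|x\|^4\big)\le C\big(s+L\|x\|^4\big).\qquad∎$$

*Proof of Theorem 5.* By scaling, take $\tau=6d$. Put $F_0=\chi$ and $F_n(s)=\chi(s/2^n)-\chi(s/2^{n-1})$ for $n\ge1$. By Lemma 4(d), the functions $K_n=F_n(\|x\|)$ form a measurement of bandwidth $5\sqrt d$, so the posteriors are $d$-positive.

Apply the second bound of Lemma 7 to outcome $0$ and the first bound to the other outcomes. Mixing the resulting random vectors and using $\sqrt a\le4^n+4^{-n}a$, we get
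$$\mathcal C(L)\le C\Big(L\|x\|_4^4+L\|x\|^2+L(K_0\|x\|^4)+\sum_{n\ge1}L\big(K_n(4^n+4^{-n}\|x\|^4)\big)\Big).$$
By (3), $F_0(s)s^4\le Cs^2$. Also, with $v=|s|/2^n$,
$$F_n(s)(4^n+4^{-n}s^4)\le Cs^2\min\{v^2,v^{-4}\}.$$
Every partial sum of these functions is therefore at most $Cs^2$. By Lemma 4(b) and (d), the last two terms in the bound on $\mathcal C(L)$ total at most $CL\|x\|^2$. If $L\|x\|^2=0$ we take $X=0$, and otherwise we take $X$ close enough to the infimum. ∎

## 4 The A Priori Guarantee

We return to the torus. For a feasible $\ell$, put
$$m_j=\ell(|e^{ix_j}-1|^2),\qquad s_j=\ell(\sin x_j),\qquad V=\sum_jm_j=\ell(\Delta_0).$$
The next lemma, proved in Appendix B, splits $\ell$ into local pieces. The pieces shrink as $\ell$ concentrates at the origin.

**Lemma 8.** *Let $t\ge8d$ and $h=d/t$. There are finitely many points $y$, probabilities $p_y$ and $(t/2)$-positive measures $L_y$ such that $\ell_k=\sum_yp_y\,e_k(y)L_y(e_k)$ for $|k|<t$, and*
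$$\sum_yp_y\big(L_y\|x\|_4^4+h^2L_y\|x\|^2\big)\le Ch^2\min\{V,dh^2\}.$$

Frequencies close to the edge of the model need a separate estimate.

**Lemma 9.** *For $|k|\le2t$, we have $|\ell_k-1-i\,k\cdot s|\le\frac12|k|\sum_j|k_j|m_j$.*

*Proof.* Choose unit vectors $v_p$, for $|p|\le t$, with $\langle v_p,v_{p'}\rangle=\ell_{p-p'}$. Take a shortest lattice path $p_0,\dots,p_{|k|}$ with $p_{|k|}-p_0=k$ and $p_{\lfloor|k|/2\rfloor}=0$. It stays in $\{|p|\le t\}$. With $w_a=v_{p_a}-v_{p_{a-1}}$,
$$\ell_k-1=\sum_a\langle w_a,v_{p_{a-1}}\rangle-\sum_{b<a}\langle w_a,w_b\rangle .$$
A step of sign $\pm$ in coordinate $j$ has $\|w_a\|^2=m_j$ and $\langle w_a,v_{p_{a-1}}\rangle=-m_j/2\pm is_j$. Thus $|\ell_k-1-ik\cdot s|\le\frac12(\sum_a\|w_a\|)^2$, and Cauchy–Schwarz concludes. ∎

**Theorem 10.** *There is an absolute constant $C_0$ such that, for all $d,t\ge1$:*

*(a) If $f$ has condition number at most $\kappa$ and $t\ge C_0d\sqrt\kappa$, then $c_*-\bar c_t\le2\operatorname{Tail}_t(f)$.*

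*(b) With no growth condition, $c_*-\bar c_t\le C_0\,dB(f)\min\{1,d/t\}^4$.*

*Proof.* Write $B=B(f)$, and note that $\sum_k|k|^4|\hat f_k|\le dB$. Taking $a=\hat f_0$ and $g=0$ gives $c_*-\bar c_t\le dB$. We may therefore assume $t\ge8d$. In case (a), translate $f$ so that $x_*=0$.

Take $\ell$ from Lemma 2, decompose it by Lemma 8, and round each $L_y$ to a random vector $X_y$ by Theorem 5. Let $\nu=\sum_yp_y\operatorname{law}(y+X_y)$ and $\nu_k=\nu(e_k)$. The numbers $q_j=\sum_yp_y(L_yx_j^4+\mathbb EX_{y,j}^4)$ satisfy
$$q:=\sum_jq_j\le Ch^2\min\{V,dh^2\}. \tag{6}$$

Let $|k|\le t/4$. The cubic Taylor polynomial of $e_k$ has the same mean under $L_y$ and $X_y$. The remainder is
$$\tfrac16\int_0^1(1-\theta)^3(k\cdot x)^4e^{i\theta k\cdot x}\,d\theta .$$
By Lemma 4(b) and Cauchy–Schwarz, $|L_y((k\cdot x)^4e^{i\theta k\cdot x})|\le L_y(k\cdot x)^4$. Two more applications of Cauchy–Schwarz show that $|k|^3\sum_j|k_j|x_j^4-(k\cdot x)^4$ is a sum of squares. Consequently,
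$$|\ell_k-\nu_k|\le|k|^3\sum_j|k_j|q_j\qquad(|k|\le t/4). \tag{7}$$
This proves (b), since
$$c_*-\bar c_t\le\nu(f)-\ell(f)\le Bq+2\sum_{|k|>t/4}|\hat f_k|\le C\,dB\,h^4 .$$

For (a), let $m_j'$ and $s_j'$ be the analogues of $m_j$ and $s_j$ for $\nu$. By (7), $|s_j-s_j'|\le q_j$ and $|m_j-m_j'|\le2q_j$. For $t/4<|k|\le2t$, Lemma 9 applied to both $\ell$ and $\nu$ gives
$$|\ell_k-\nu_k|\le\sum_j|k_j|q_j+|k|\sum_j|k_j|(m_j+q_j)\le|k|^3\sum_j|k_j|\Big(2q_j+\frac{16m_j}{t^2}\Big).$$
For $|k|>2t$, we use $|\ell_k-\nu_k|\le2$. Summing over $k$ and using (6), we get
$$\nu(f)-\ell(f)\le CBh^2V+2\operatorname{Tail}_t(f).$$
On the other hand, quadratic growth gives $\nu(f)\ge c_*+\mu(V-2q)$. Since $B\le\kappa\mu$ and $\kappa\ge2$,
$$\bar c_t=\ell(f)\ge c_*+\mu V(1-C\kappa h^2)-2\operatorname{Tail}_t(f).$$
The middle term is non-negative when $C_0$ is large enough. ∎

Beyond the threshold, part (a) gives, for every $m>0$ at once,
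$$c_*-\bar c_t\le2(2t)^{-m}\sum_k|k|^m|\hat f_k| .$$
The relaxation is then exact for trigonometric polynomials of degree at most $2t$. If $f$ has $s>d/2+4$ continuous derivatives, the tail is $O(t^{-(s-d/2)})$ by Cauchy–Schwarz. This is two powers of $t$ better than the rate of Woodworth et al. (2022).

The constant $2$ cannot be lowered. Take $f=\sum_j(1-\cos x_j)+\varepsilon\cos((2t+1)x_1)$ with $\varepsilon>0$ small. Its condition number is at most $3$, and it has $c_*=\varepsilon$, $\bar c_t=-\varepsilon$ and $\operatorname{Tail}_t(f)=\varepsilon$.

## 5 A Matching Lower Bound

We hide a system of parity equations at scale $d/t$, and then add a term that makes the minimizer unique. The starting point is the following consequence of Grigoriev (2001) and Schoenebeck (2008), derived in Appendix C.

**Lemma 11.** *For every $d\ge3$, there are an integer $N\ge\max\{5,cd\}$, a quartic polynomial $Q$ on $\mathbb R^d$, and a linear functional $\mathcal E$ on polynomials of degree at most $2N$, such that:*

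*(a) $\mathcal E(1)=1$, $\mathcal E$ is non-negative on squares, and $|\mathcal E(z^\alpha)|\le1$ for all monomials.*

*(b) $\mathcal E(Q)=0$, while $Q(z)\ge c(d+\|z\|^2)$ for all $z$.*

*(c) $Q(0)\le Cd$, and for each $j$ the coefficients of the monomials containing $z_j$ have absolute sum at most $C$.*

**Theorem 12.** *Let $d\ge3$, $t\ge1$ and $h=\min\{1,d/t\}$. There is a trigonometric polynomial $f$ of degree at most four, with condition number at most $Ch^{-2}$, such that*
$$c_*-\bar c_t\ge c\,dB(f)\,h^4>0 .$$

*Proof.* By monotonicity of $\bar c_t$, we may assume $t\ge d$. Put $\delta=h/A$, where $A\ge8$ is an absolute constant chosen in Step 3. Until then, $c$ and $C$ do not depend on $A$.

**Step 1. An almost positive functional.** For an entire function $F$ with homogeneous Taylor parts $F_n$, define $\tilde{\mathcal E}(F)=\sum_{n\le2N}\delta^n\mathcal E(F_n)$.

Let $u$ be a real trigonometric polynomial of degree at most $t$, and let $M$ be the maximum of $|u|$ on the complex polydisc $\{|z_j|\le h\}$. By Cauchy's estimate, $|u_n|\le A^{-n}M$ on the polydisc of radius $\delta$.

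A form of degree $n$ has at most $2^{d+n}$ coefficients, each bounded by its maximum on the unit polydisc. In $\tilde{\mathcal E}(u^2)$, the products $u_au_b$ with $a,b\le N$ add up to a square. All other products have degree above $N$. Hence
$$\tilde{\mathcal E}(u^2)\ge-\sum_{n>N}(n+1)2^{d+n}A^{-n}M^2\ge-2^d(4/A)^NM^2 .$$

**Step 2. Restoring positivity.** Let $\psi$ be the positive multiple of $\prod_j\operatorname{sinc}^3(x_j/h)$ with $\int_{\mathbb R^d}\psi^2=1$. The spectrum of $u\psi$ lies in $\{|\omega|\le4t\}$, which has volume $(8t)^d/d!\le(8e/h)^d$. On the polydisc of radius $h$, Fourier inversion and Cauchy–Schwarz give
$$|u\psi|^2\le e^{8d}(8e/h)^d\int u^2\psi^2 .$$
On the same polydisc, $|\psi|^2\ge(c/h)^d$, because $|\operatorname{sinc}z|\ge0.8$ for $|z|\le1$. Thus $M^2\le C^d\int u^2\psi^2$.

As $N\ge\max\{5,cd\}$, for large $A$ we obtain
$$\tilde{\mathcal E}(u^2)\ge-(C/A)^5\int u^2\psi^2\ge-\eta\int u^2\psi^2,\qquad\eta=A^{-9/2}.$$
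So the functional $\ell(F)=(1-\eta)\tilde{\mathcal E}(F)+\eta\int F\psi^2$ is non-negative on $\mathcal G_t$, and $\ell(1)=1$. By Cauchy–Schwarz, $|\ell_k|\le1$ for $|k|\le2t$. It follows that $\bar c_t(f)\le\ell(f)$ for every $f$ of degree at most $2t$.

**Step 3. The objective.** Let $f_0(x)=\delta^4Q(\sin x_1/\delta,\dots,\sin x_d/\delta)$. By Lemma 11,
$$\min f_0\ge cd\delta^4,\qquad B(f_0)\le C,\qquad\int|f_0|\psi^2\le Cdh^4 .$$
The Taylor coefficients of $Q(\sin(\delta z)/\delta)-Q(z)$ have absolute sum at most $Cd\delta^2$, so $|\tilde{\mathcal E}(f_0)|\le Cd\delta^6$. Therefore $\ell(f_0)\le C(A^{-2}+A^{-1/2})d\delta^4$. Fix $A$ so large that $\min f_0-\ell(f_0)\ge cd\delta^4$.

Choose a minimizer $x_*\in[-\pi/2,\pi/2]^d$ of $f_0$. Comparing with $f_0(0)$ and using Lemma 11(b) and (c) gives $\|x_*\|^2\le Cd\delta^2$. Hence
$$\ell(\Delta_{x_*})\le2\ell(\Delta_0)+2\|x_*\|^2\le Cd\delta^2 .$$
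Set $f=f_0+\mu\Delta_{x_*}$ with $\mu=c_1\delta^2$, for a small absolute constant $c_1$. Then $c_*=\min f_0$, $f\ge c_*+\mu\Delta_{x_*}$, $B(f)\le C$, and $c_*-\ell(f)\ge cd\delta^4$. Since $4\le2t$, Step 2 concludes. ∎

## 6 The Onset of Fast Rates

Let $t_*(d,\kappa)$ be the smallest integer such that $c_*-\bar c_t\le2\operatorname{Tail}_t(f)$ for all $t\ge t_*$ and all $f$ with condition number at most $\kappa$. The two previous sections determine its order.

**Corollary 13.** *There are absolute constants $c,C,\kappa_0$ such that, for all $d\ge3$ and $\kappa\ge\kappa_0$,*
$$c\,d\sqrt\kappa\le t_*(d,\kappa)\le C\,d\sqrt\kappa .$$
*The number of features at bandwidth $t_*$ lies between $(c\sqrt\kappa)^d$ and $(C\sqrt\kappa)^d$. For $1\le t\le cd\sqrt\kappa$, the supremum of $(c_*-\bar c_t)/B(f)$ over this class is within absolute constant factors of $d\min\{1,d/t\}^4$.*

*Proof.* The upper bounds are Theorem 10. For $t\le cd\sqrt\kappa$, the function of Theorem 12 belongs to the class, and its tail vanishes when $t\ge2$. The number of features lies between $\binom{t+d}{d}$ and $2^d\binom{t+d}{d}$. ∎

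Since the hard functions have no tail, the threshold has the same order if the factor $2$ is replaced by any larger constant.

## 7 Discussion

**Comparison to previous work.** Finite convergence of sum-of-squares hierarchies under second-order conditions is known for polynomial objectives (Nie, 2014). Quantitative bounds on the exact order are the subject of the recent preprint arXiv:2612.20930. We claim no novelty for the dependence on $\kappa$ in fixed dimension. Our contribution is the joint order $d\sqrt\kappa$ with absolute constants, and the optimal tail bound for objectives that need not be polynomials.

The strategy of localizing and then treating a cubic Taylor polynomial is that of Zhao and Gan (2026), in the spirit of Fefferman and Phong (1978). Their local lemma loses a polynomial factor in the dimension, which Zeiss and Berta (2026) reduced to a linear one. Theorem 5 replaces that lemma. It avoids the loss by using positivity on all band-limited squares, a property preserved by convolution.

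Several tools are borrowed. Conditioning and Gaussian sampling are standard rounding steps (Barak et al., 2011, 2014). Lemma 6 is a form of group testing (Dorfman, 1943), with the square-root saving familiar from polynomial approximation of OR (Nisan and Szegedy, 1994). In the lower bound, rescaling a quartic obstruction follows Zhao and Gan (2026, Theorem 10.10). Repairing positivity by mixing in a true measure appears in Hopkins et al. (2015).

**Limitations.** Theorem 10(a) assumes a single minimizer, whereas Woodworth et al. (2022) allow finitely many. We do not know the threshold for several minimizers. The lower bound needs $d\ge3$ and concerns the models $\mathcal G_t$, not arbitrary feature maps. All our results concern the value of the relaxation, and not the cost of computing it.

## A Proof of Lemma 4

**(a)** Convolution multiplies the kernels, so the Schur product theorem applies. A translation is a convolution with a point mass.

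**(b)** Let $u$ be as in the definition of $\mathcal S_\beta$. Let $\varphi$ be a Schwartz function with compact spectrum and $\varphi(0)=1$. For small $\varepsilon$, we have $u(x)\varphi(\varepsilon x)=\int U(\omega)e_\omega(x)\,d\omega$, with $U$ continuous and compactly supported in $\{|\omega|<\tau\}$. Thus
$$L\big(|u(x)\varphi(\varepsilon x)|^2\big)=\iint U(\omega)\overline{U(\omega')}\,L(e_{\omega-\omega'})\,d\omega\,d\omega'\ge0 .$$
Let $\varepsilon\to0$ and use dominated convergence.

**(c)** Apply (b) to $K|v|^2$, where $v$ is a finite combination of functions $e_\omega$ with $|\omega|<\tau-\beta$. This shows that the kernel of $KL$ is positive semidefinite on that set. If $L(K)=0$, its diagonal vanishes, and so does the whole kernel. Differentiating at the origin gives the claim about moments.

**(d)** We use the Akhiezer–Krein theorem (Boas, 1954, Section 7.5). An entire function of exponential type at most $2\gamma$ that is non-negative and of polynomial growth on $\mathbb R$ equals $|u|^2$ there, with $u$ entire of type at most $\gamma$.

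Apply this to $F$, and let $u_+$ and $u_-$ be the even and odd parts of $u$. As $F$ is even, $F=|u_+|^2+|u_-|^2$. Hence
$$F(\|x_G\|)=|u_+(\|x_G\|)|^2+\sum_{j\in G}\Big|x_j\frac{u_-(\|x_G\|)}{\|x_G\|}\Big|^2 .$$
The functions being squared are entire in $x_G$ and are $O(1+\|x\|^2)$ on real points. For complex $z$, we have $|\operatorname{Im}\sqrt{z\cdot z}|\le\|\operatorname{Im}z\|$. By the Paley–Wiener–Schwartz theorem, their spectra lie in the Euclidean ball of radius $\gamma$ in $\mathbb R^G$. On this ball, $|\omega|\le\gamma\sqrt b$. ∎

## B Proof of Lemma 8

**Step 1. A signed density.** Let $D=(2\pi)^{-d}\sum_{|k|\le2t}\ell_ke_{-k}$. Suppose that $u=\int U(\omega)e_\omega\,d\omega$ is square integrable, with $U$ supported in $\{|\omega|\le t-d/2\}$. Plancherel's identity gives
$$\int_{\mathbb R^d}|u|^2D=\int_{[-1/2,1/2]^d}\ell\Big(\Big|\sum_kU(\omega+k)e_k\Big|^2\Big)d\omega\ge0, \tag{8}$$
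because only frequencies with $|k|\le t$ occur.

**Step 2. Kernels in one variable.** Put $r=\lfloor t/(8d)\rfloor$ and $\eta=2\pi/r$, so that $ch\le\eta\le Ch$. Define
$$K_*(s)=\operatorname{sinc}^6(rs/2),\qquad\theta(s)=\sum_{n\in\mathbb Z}K_*(s+2\pi n).$$
Then $\theta$ is a trigonometric polynomial of degree at most $3r$. The identity $\sum_n\operatorname{sinc}^2(v+\pi n)=1$ shows that $0\le\theta\le1$. Also, $1-\theta(s)\le1-K_*(s)\le Cr^2s^2$.

We use the kernel $K_*$, with center $0$, and the kernels $(1-\theta(s))J((s-y)/\eta)$, with centers $y=0,\eta,\dots,(r-1)\eta$. By (2), their periodizations add up to $1$. By the Fejér–Riesz theorem, each is the squared modulus of an $L^2$ function with spectrum in $[-2r,2r]$. Each is $O(s^{-6})$ at infinity.

For $p=2,4$, multiply each kernel by the $p$-th power of the distance to its center, periodize, and add. The result is the trigonometric polynomial
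$$E_p(s)=\sum_nK_*(s+2\pi n)(s+2\pi n)^p+a_p\eta^p(1-\theta(s)),$$
of degree at most $3r$. By the same identity for $\operatorname{sinc}^2$, the first term is at most $(2/r)^p\sin^2(rs/2)$. Thus
$$E_p(s)\le Ch^{p-2}\min\{h^2,|e^{is}-1|^2\}.$$
Since $3r\le t$, the Fejér–Riesz theorem lets us apply $\ell$ to each of these two inequalities:
$$\ell(E_p(x_j))\le Ch^{p-2}\min\{h^2,m_j\}. \tag{9}$$

**Step 3. The decomposition.** Let $K_y$ range over the products of one such kernel per coordinate, where $y$ is the vector of centers. Put $p_y=\int K_yD$. By (8) and periodization, $p_y\ge0$ and $\sum_yp_y=1$.

As $2rd+d/2\le t/2$, (8) shows that the kernel of the signed measure $K_yD\,dx$ is positive semidefinite on $\{|\omega|<t/2\}$. If $p_y=0$, the Fourier transform of this measure vanishes on $\{|\omega|<t\}$, and we discard it. Otherwise, let $L_y$ be the image of $K_yD\,dx/p_y$ under $x\mapsto x-y$. It is $(t/2)$-positive.

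Periodization gives the stated formula for $\ell_k$. It also gives $\sum_yp_yL_y(x_j^p)=\ell(E_p(x_j))$. Summing (9) over $j$ completes the proof. ∎

## C Proof of Lemma 11

**Large dimension.** Draw $8d$ independent equations $z_az_bz_c=\pm1$, each with a uniform triple of distinct indices and a uniform sign. We use the following theorem of Grigoriev (2001) and Schoenebeck (2008). There is $\alpha>0$ such that, with probability tending to one as $d\to\infty$, some linear functional $\mathcal E$ on polynomials of degree at most $\alpha d$ has these properties:

- $\mathcal E(1)=1$, and $\mathcal E$ is non-negative on squares.
- Its values on monomials lie in $\{0,\pm1\}$ and do not change when $z_j^2$ is replaced by $1$.
- It assigns to the monomial of each equation its right-hand side.

By Hoeffding's inequality and a union bound, with probability tending to one, every sign vector violates at least $2d$ equations. Each equation shares a variable with at most $72$ others on average. By Markov's inequality, with probability at least $1/2$, at most $d$ equations meet more than $1152$ others. For $d\ge d_0$, fix a system with all these properties and delete those equations. Now each variable appears boundedly often, and every sign vector violates at least $d$ equations.

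Write the remaining equations as $z^e=b_e$. Set $N=\lfloor\alpha d/2\rfloor$, which is at least $5$ if $d_0$ is large, and
$$Q(z)=\sum_e(1-b_ez^e)+\Lambda\sum_j(z_j^2-1)^2 .$$
Then $\mathcal E(Q)=0$.

Let $\sigma$ be a sign vector nearest to $z$, and let $w_j=|z_j-\sigma_j|$. We have $(z_j^2-1)^2\ge\max\{w_j^2,w_j^4\}$, so
$$|z^e-\sigma^e|\le(1+\max_{j\in e}w_j)^3-1\le\tfrac18+C\sum_{j\in e}(z_j^2-1)^2 .$$
For a large absolute constant $\Lambda$, this gives
$$Q(z)\ge d+\sum_j(z_j^2-1)^2\ge\tfrac13(d+\|z\|^2).$$
Property (c) holds because each variable appears boundedly often.

**Dimensions $3\le d<d_0$.** The polynomial
$$P=1+z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2-4z_1z_2z_3$$
is non-negative and is not a sum of squares (Choi and Lam, 1977). The cone of sums of squares of degree at most $10$ is closed, so some functional $\mathcal E$ is non-negative on it and has $\mathcal E(P)<0$. After adding a small multiple of evaluation at $0$, we can normalize it so that $\mathcal E(1)=1$.

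Choose $\varepsilon>0$ with $\mathcal E(P+\varepsilon\|z\|^2)<0$, and set
$$Q=P+\varepsilon\|z\|^2-\mathcal E(P+\varepsilon\|z\|^2),\qquad N=5 .$$
Rescaling the variables makes all moments at most $1$ in absolute value. There are finitely many such $d$, so all constants are absolute. ∎
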